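\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Asymptotic Critical Value for Interview
Positioning in the Secretary Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An applicant with a truncated geometric prior on her rank picks one of $n$
interview positions, of which the first $r$ lead to certain rejection. Islas
showed that, as $r/n\to\alpha\in(0,1)$, the prior parameter at which her best
choice jumps from $r+1$ to $n$ tends to $(1-\alpha)/(1-\alpha+\alpha^2)$. We
prove this by computing one probability in two ways. For $1\le r\le n-2$ and
$r(r+1)>n-1$, the computation gives the critical parameter as
$(1-a)/(1-a+a^2+\varepsilon)$, where $a=r/(n-1)$ and $|\varepsilon|\le1/n$.
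\end{abstract}

\begin{keyword}
secretary problem \sep interview positioning \sep truncated geometric
distribution \sep coupling \sep hazard rate
\end{keyword}

\end{frontmatter}

\section{Introduction}

In the secretary problem, an employer who wants the best of $n$ randomly
ordered applicants should pass over an initial sample and then wait for a
record, that is, for someone better than everyone seen before
\citep{GilbertMosteller1966}. \citet{Glass2012} studied where an applicant who
knows her rank should stand in the queue when facing this rule.
\citet{McGrath2025} let the employer take her choice into account, and also
treated an applicant whose rank is uniformly distributed. \citet{Islas2026}
held the employer's rule fixed, gave the applicant a truncated geometric prior
on her rank, and located the parameter at which her best position changes.
This note gives a simpler proof of the main theorem of that paper.

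The model is that of Islas. Throughout, $n\ge3$ and $1\le r\le n-2$. The
employer hires the earliest record after position $r$, and hires whoever is in
position $n$ if the job is still open by then. One applicant chooses her
position, and her $n-1$ competitors fill the other positions in uniformly
random order. All ranks are distinct, and rank $1$ is the best. Of her own
rank $R$ she knows only the distribution
\begin{equation}
\label{eq:prior}
p_j=P(R=j)=\frac{q^{j-1}}{1+q+\cdots+q^{n-1}},
\qquad 1\le j\le n,\quad 0<q<1.
\end{equation}
A position is optimal if it maximizes her probability of being hired. We call
position $r+1$ Early and position $n$ Late, and write $q_c(n,r)$ for the value
of $q$, if there is one, at which they are equally good. Islas's theorem,
stated in full in Section~\ref{sec:main}, says that
\[
q_c(n,r_n)\to\frac{1-\alpha}{1-\alpha+\alpha^2}
\qquad\text{whenever}\qquad
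\frac{r_n}{n}\to\alpha\in(0,1).
\]

The original proof, the only earlier one we know of, finds the limit of the
Early hiring probability for each $q$ and then shows that the crossing points
converge. We work at fixed $n$ instead. Let $M$ be the rank, among the
competitors, of the best member of the rejected sample. Early succeeds exactly
when $R\le M$. We compute $P(R=M)$ once from the geometric law of $R$ and once
from the randomness of the sample. At the critical value $q=q_c(n,r)$, with
$a=r/(n-1)$, the two answers are
\[
\frac{1-q}{q}\,(1-a)
\qquad\text{and}\qquad
a^2,
\]
each plus a remainder between $0$ and $1/n$. Equating them and solving for $q$
gives the limit, together with an error bound uniform in $r$. The proof is
self-contained and uses no binomial coefficients, infinite series or
interchange of limits.

\section{Coupling of the interview positions}
\label{sec:coupling}

Label the competitors $1,\ldots,n-1$ from best to worst, so that competitor
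$i$ is better than the applicant exactly when $i<R$. Line them up in uniformly
random order, independently of $R$. To take position $k$, the applicant steps
in behind the first $k-1$ of them. This realizes the model for all $k$ on one
probability space. The first $r$ competitors in the line form the
\emph{sample}, a uniformly random $r$-subset of $\{1,\ldots,n-1\}$. Its
smallest label $M$ is independent of $R$, and $M<n$.

\begin{proposition}[Hiring events]
\label{prop:events}
The hiring probabilities at Early and Late are, respectively,
\[
V(q):=P(R\le M)
\qquad\text{and}\qquad
a:=P(M=1)=\frac{r}{n-1}.
\]
Every other position is strictly worse than Early.
\end{proposition}

\begin{proof}
At Early the applicant is hired exactly when she beats the whole sample, that
is, when $R\le M$. At Late she is hired exactly when no competitor beats the
whole sample, that is, when $M=1$. At any other position she can be hired only
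if $R\le M$, and she is never hired if competitor $1$ is $(r+1)$st in the
line. With probability $p_1/(n-1)>0$, competitor $1$ stands there and $R=1$,
in which case Early succeeds.
\end{proof}

\section{Finite-$n$ critical value}

\begin{theorem}[Existence and uniqueness; \citealp{Islas2026}]
\label{thm:finite}
Let $n\ge3$ and $1\le r\le n-2$. If $r(r+1)>n-1$, the equation $V(q)=a$ has
exactly one solution $q_c(n,r)$ in $(0,1)$. The set of optimal positions is
then $\{r+1\}$ for $q<q_c(n,r)$, $\{r+1,n\}$ for $q=q_c(n,r)$, and $\{n\}$ for
$q>q_c(n,r)$. If $r(r+1)\le n-1$, it is $\{r+1\}$ for all $q\in(0,1)$.
\end{theorem}

\begin{proof}
For $1\le m<n$,
\[
\frac{P(R>m)}{P(R\le m)}
=\frac{q+q^2+\cdots+q^{n-m}}{1+q^{-1}+\cdots+q^{-(m-1)}}.
\]
On the right, the numerator strictly increases with $q$ and the denominator
does not increase. So $P(R\le m)$ strictly decreases with $q$, and so does
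$V(q)=\sum_{m<n}P(M=m)P(R\le m)$.

Formula \eqref{eq:prior} extends $V$ continuously to $[0,1]$. At $q=0$ we have
$R=1$, so $V(0)=1$. At $q=1$ all orderings of the $n$ ranks are equally
likely, so the applicant is the best of the first $r+1$ with probability
$V(1)=1/(r+1)$. Since $a<1$, the function $V$ crosses the level $a$ once in
$(0,1)$ if $a>1/(r+1)$, and otherwise stays above it on $(0,1)$. Now apply
Proposition~\ref{prop:events}.
\end{proof}

\section{Asymptotic critical value by double counting}
\label{sec:main}

Part (b) below is the main theorem of \citet[Theorem~2]{Islas2026}. Part (a)
is the finite formula from which we read it off.

\begin{theorem}[Location of the critical value]
\label{thm:main}
Put $q_c(x)=(1-x)/(1-x+x^2)$ for $0\le x\le1$.
\begin{itemize}
\item[(a)] If $n\ge3$, $1\le r\le n-2$ and $r(r+1)>n-1$, then, with
$a=r/(n-1)$,
\begin{equation}
\label{eq:formula}
\boxed{\,q_c(n,r)=\frac{1-a}{1-a+a^2+\varepsilon}
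\quad\text{for some }\varepsilon\text{ with }|\varepsilon|\le\frac1n.\,}
\end{equation}
\item[(b)] Let $r_n\in\{1,\ldots,n-2\}$ satisfy $r_n/n\to\alpha\in(0,1)$. Then
$q_c(n,r_n)\in(0,1)$ exists and is unique for all large $n$, and
$q_c(n,r_n)\to q_c(\alpha)$. For fixed $q\in(0,1)$ and all large $n$, the only
optimal position is Early if $q<q_c(\alpha)$, and Late if $q>q_c(\alpha)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Write $V=V(q)$. We compute $P(R=M)=E[p_M]$ in two ways. Both remainders
will involve the numbers $\delta_m=(m-1)p_m/(n-1)$, $1\le m\le n$. Since the
$p_j$ decrease,
\begin{equation}
\label{eq:delta}
0\le\delta_m\le\frac{mp_m}{n}\le\frac{p_1+\cdots+p_m}{n}\le\frac1n.
\end{equation}

First, summing $(1-q)p_j=q(p_{j-1}-p_j)$ over $m<j\le n$ gives
$(1-q)P(R>m)=q(p_m-p_n)$. Average over the law of $M$ and use $p_n=\delta_n$:
\begin{equation}
\label{eq:first}
P(R=M)=\frac{1-q}{q}\,(1-V)+\delta_n.
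\end{equation}

Second, let $1\le j\le n-r$. Given $M\ge j$, the sample is a uniformly random
$r$-subset of $\{j,\ldots,n-1\}$, so it contains $j$ with probability
$r/(n-j)$. Thus
\begin{equation}
\label{eq:hazard}
r\,P(M\ge j)=(n-j)\,P(M=j).
\end{equation}
This also holds for $j>n-r$, where both sides vanish. Multiplying by
$p_j/(n-1)$ and summing over $1\le j\le n$ gives $aV=E[p_M-\delta_M]$, that is,
\begin{equation}
\label{eq:second}
P(R=M)=aV+E[\delta_M].
\end{equation}

Now take $q=q_c(n,r)$, so that $V=a$. Equating \eqref{eq:first} and
\eqref{eq:second} yields
\[
\frac{1-a}{q}=1-a+a^2+\varepsilon,
\qquad
\varepsilon=E[\delta_M]-\delta_n,
\]
and $|\varepsilon|\le1/n$ by \eqref{eq:delta}. This is \eqref{eq:formula}.

(b) Since $r_n(r_n+1)/n^2\to\alpha^2>0$, we have $r_n(r_n+1)>n-1$ for large
$n$, so Theorem~\ref{thm:finite} gives existence and uniqueness. In
\eqref{eq:formula}, $a\to\alpha$ and $\varepsilon\to0$, so
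$q_c(n,r_n)\to q_c(\alpha)$. A fixed $q\ne q_c(\alpha)$ therefore lies
eventually on the same side of $q_c(n,r_n)$ as of $q_c(\alpha)$, and
Theorem~\ref{thm:finite} identifies the optimal position.
\end{proof}

\begin{remark}[Uniform rate]
Because $1-a+a^2\ge3/4$, under the hypotheses of part (a) we have
\[
\bigl|q_c(n,r)-q_c(a)\bigr|
=\frac{q_c(n,r)\,|\varepsilon|}{1-a+a^2}
\le\frac{4}{3n}.
\]
In particular, the limit in part (b) also holds for $\alpha=1$, and for
$\alpha=0$ provided that $r_n(r_n+1)>n-1$ for all large $n$.
\end{remark}

\section{Relation to Islas's proof and to geometric approximation}

The reduction to two positions goes back to \citet{Glass2012} for a known
rank, and \citet{Islas2026} extended it to arbitrary priors. Islas computes
the hiring probability for every rank and position in terms of binomial
coefficients and compares the results. Proposition~\ref{prop:events} replaces
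this calculation by an inclusion of events. Our proof of
Theorem~\ref{thm:finite} keeps Islas's plan of combining monotonicity with two
endpoint values, but needs neither the likelihood ratio order nor a binomial
summation. As Islas points out, the boundary $r(r+1)=n-1$ for the uniform prior
already occurs in \citet{McGrath2025}.

The main difference lies in Theorem~\ref{thm:main}. Islas finds the limit of
each rank-conditional hiring probability, passes it through the sum over ranks
by dominated convergence, evaluates the resulting series, and then traps the
finite zeros near the zero of the limit function. The two finite identities
\eqref{eq:first} and \eqref{eq:second} replace all four steps. They also give
a rate of convergence, which is not obtained there. As a numerical check,
Islas reports $q_c(10,3)\approx0.90817$. At this value
$E[\delta_M]\approx0.01871$ and $\delta_{10}\approx0.06241$, and
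\eqref{eq:formula} returns $(2/3)/(7/9-0.04370)\approx0.90817$.

The ingredients of the two identities are standard. Equation \eqref{eq:first}
is the memoryless property of the geometric law, corrected for truncation.
Equation \eqref{eq:hazard} gives the hazard rate of the first success in
sampling without replacement. Summing such a relation against a test function
is the basic device of Stein's method; see \citet{Pekoz1996} for the geometric
case. \citet{Daly2016} uses hazard rates to bound the distance between a
P\'olya distribution, such as that of $M-1$, and a geometric one. We use no
result from those papers. The step particular to this note is to take the
prior itself as the test function, so that the unknown $P(R=M)$ appears in
both identities and cancels.

\section{Discussion}

The proof explains the form of the limit, which can be written as
\[
\frac{q_c(\alpha)}{1-q_c(\alpha)}=\frac{1-\alpha}{\alpha^2}.
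\]
The event $R=M$ says that Early succeeds with no rank to spare. At
indifference, in the limit, Early succeeds with probability $\alpha$, and by
\eqref{eq:second} a fraction $\alpha$ of the successes are of this narrow
kind. By \eqref{eq:first}, failure is $q/(1-q)$ times as likely as a narrow
success. The display says that these failures have total probability
$1-\alpha$.

Identity \eqref{eq:second} holds for every prior, and the bound
\eqref{eq:delta} holds for every nonincreasing one. Within the double count,
only \eqref{eq:first} requires the geometric form. It would be interesting to
know which other priors admit a comparably simple relation between $P(R>M)$
and $P(R=M)$.

\end{document}
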